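\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Global Recovery of Linear Filter Performance for Second Order Kinematic Systems on Connected Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
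This paper shows that an observer for second order kinematics on any connected matrix Lie group can reproduce the error of a prescribed stable linear filter, globally and to any relative accuracy.
The configuration is measured exactly, and the velocity obeys a detectable linear model that may include an accelerometer bias.
The observer is smooth, does not differentiate the measurement, and has one scalar state more than the system.
Given $1<p\le\infty$ and $\eps>0$, it can be tuned so that its velocity and bias error differs in $L^p$ from that of the linear filter by at most $\eps$ times the norm of the linear innovation.
This holds for all initial conditions, inputs and disturbances, with no bound on the motion.
Without disturbances, this error decays exponentially from every initial condition and the configuration estimate converges almost globally.
The observer approaches the least $L^2$ gain of any causal estimator and, for a Gaussian white noise model in steady state, the least mean square error.
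Unless the group is a vector group, no observer given by a finite dimensional differential equation achieves exact recovery, or arbitrarily accurate recovery in $L^1$.
Explicit designs are given on $\SO(N)$ and for a hovercraft on $\SE(2)$.
\end{abstract}

\section{Introduction}

Many vehicles carry sensors for configuration and acceleration but have none for velocity.
When the configuration lies in a vector space, linear filtering recovers the velocity globally, with a chosen transient and with optimal disturbance rejection.
On a Lie group the available guarantees are much weaker.
Ng \emph{et al.}~\cite{Ng20} showed that second order kinematics on a matrix Lie group $\G$ are equivariant under $\G\ltimes\g$, and built an observer on this symmetry group.
Their main result is local asymptotic stability of the error, provided that the lifted state and its inverse remain bounded.
They remark that the basin of attraction tends to be large in practice, and they leave sensor bias as an extension.

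Integrating the measured acceleration turns the problem into one of first order kinematics with a constant velocity bias, so the literature on that problem also applies.
Khosravian \emph{et al.}~\cite{Khosravian15} obtain local exponential stability on general groups.
Chang~\cite{Chang21} and Shanbhag and Chang~\cite{Shanbhag24} obtain global exponential convergence by placing the estimate in the ambient matrix space.
Both assume bounded velocity, and \cite{Shanbhag24} proposes removing this assumption as future work.
On $\SO(3)$ and $\SE(3)$ there are globally convergent hybrid observers \cite{Berkane16,Wang19}, and for attitude there are also continuous ambient space designs \cite{Sarras16,Martin17}.
An accelerometer bias adds a third integrator to the chain.
Koldychev and Nielsen~\cite{Koldychev13} prove local exponential stability for chains of any length on general groups, and for first order kinematics their error dynamics are exactly linear near the identity.

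Filtering theory suggests how much more one can ask for.
The anti-development $\int P^{-1}\td P$ of the configuration $P$ is a linear measurement of the velocity, so classical filters can be applied to it \cite{Lo75,Said13}.
However, such a filter is driven by the increments of $P$, whereas an observer is a differential equation driven by $P$ itself.
On a vector space a change of variables removes the increments.
On every other connected group the form $P^{-1}\td P$ is not exact, and this change of variables does not exist.

In this paper we show that a smooth observer can nevertheless follow the linear filter to any relative accuracy, uniformly over all motions (Theorem~\ref{th:main}).
For the system of \cite{Ng20}, our observer has a uniformly globally exponentially convergent velocity estimate and an almost globally convergent configuration estimate, with no boundedness assumption.
The same holds with accelerometer bias and for chains of any length.
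Beyond convergence, the observer comes arbitrarily close to the best causal estimator, both in $L^2$ gain and in steady state mean square error (Propositions~\ref{prop:hinf} and~\ref{prop:kalman}).
We are not aware of an earlier observer on general matrix Lie groups with these recovery or optimality properties.
Theorem~\ref{th:limits} shows that the range of norms is sharp and that exact recovery is impossible, except on vector groups.
These results assume an exact measurement of the full configuration.
Small measurement errors are treated for a class of groups that includes all compact groups and $\SE(2)$.

The design draws on several earlier ideas.
The configuration estimate is a gradient observer with invariant error dynamics \cite{Lageman10}, in the direct form used in \cite{Koldychev13}.
The use of a filtered output to integrate a non-exact gain approximately comes from immersion and invariance with dynamic scaling \cite{Karagiannis09,Astolfi10}.
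The gain law is related to the scalar Riccati update of Praly~\cite{Praly03} and to funnel control \cite{Ilchmann02}.
Our construction adds two features.
A logarithmic chart is placed at \emph{every} critical point of the cost, so that the velocity estimate is correct near the unstable equilibria too.
The gain law then imposes an integral bound on the gradient that is independent of the size of the error and of the disturbances.

The paper is organised as follows.
Section~\ref{sec:prelim} constructs the cost and the charts, and Section~\ref{sec:problem} defines the system and the recovery property.
Section~\ref{sec:observer} gives the observer and the main theorem.
Section~\ref{sec:optimal} treats optimality and measurement errors, and Section~\ref{sec:limits} proves the impossibility results.
Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.
The appendix states the results quoted from geometry and from linear systems theory.

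\section{Preliminaries and Notation}
\label{sec:prelim}

Throughout, $\G\subset\R^{N\times N}$ is a connected matrix Lie group with identity $I$.
Its Lie algebra $\g$ carries a fixed inner product, which need not be $\Ad$-invariant.
We call $\G$ a \emph{vector group} if it is isomorphic to $(\g,+)$.
Euclidean norms and operator norms are written $|\cdot|$, the identity operator is $\id$, and $\|\cdot\|_{p,T}$ is the norm of $L^p[0,T]$.

For a smooth vector valued function $\kappa$ on $\G$ and $u\in\g$, set
\[
\partial_u\kappa(E)=\frac{\td}{\td s}\Big|_{s=0}\kappa(\exp(su)E),
\qquad
\triangle\kappa=\sum_i\partial_{u_i}\partial_{u_i}\kappa ,
\]
where $(u_i)$ is an orthonormal basis of $\g$.
Along a curve with $\dot E=uE$, the derivative of $\kappa(E)$ is $\partial_u\kappa(E)$.
Given smooth functions $f:\G\to[0,\infty)$ and $\chi:\G\to\g$, define $g(E)\in\g$ and the linear map $J(E):\g\to\g$ by
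\[
\langle g(E),u\rangle=\partial_uf(E),\qquad J(E)u=\partial_u\chi(E).
\]

\begin{definition}
The pair $(f,\chi)$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] The function $f$ is proper and has finitely many critical points, all nondegenerate. Its only local minimum is $I$, and $|g|$ is bounded away from zero outside a compact set.
\item[(A2)] At each critical point $Q$ of $f$ one has $\chi(Q)=0$, $J(Q)=\id$ and $\triangle\chi(Q)=0$.
\item[(A3)] The functions $J$ and $\triangle\chi$ are bounded, and $\triangle f\le c_f(1+|g|^2)$ for some $c_f>0$.
\end{itemize}
\end{definition}

The conditions involving $\triangle$ are needed only for white noise disturbances.

\begin{lemma}\label{lem:pair}
Every $\G$ has an admissible pair.
If $\G$ is contractible, the pair can be chosen so that $I$ is the only critical point.
For every admissible pair there is $c_0>0$ such that
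\begin{equation}\label{eq:mismatch}
|\id-J(E)|+|\triangle\chi(E)|\le c_0\min\{1,|g(E)|\}\qquad\text{for all }E\in\G .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geometry}, identify the manifold $\G$ with $\mathbf H\times\R^j$, and choose $f_{\mathbf H}\ge0$ on $\mathbf H$ with nondegenerate critical points and one local minimum.
The function $f_0(h,v)=f_{\mathbf H}(h)+|v|^2$ is proper.
It has finitely many critical points, all nondegenerate, and one local minimum, which we move to $I$ by a group translation.
If $\G$ is contractible, then the closed manifold $\mathbf H$ is a point and $f_0$ has no other critical point.

If $\G$ is compact, take $f=f_0$.
Otherwise let $g_0$ be associated with $f_0$ as $g$ is with $f$, fix $s_0$ above all critical values of $f_0$, and put
\[
m(s)=\min\Big\{\frac{\min\{1,|g_0(E)|^2\}}{1+|\triangle f_0(E)|}\;:\;s_0\le f_0(E)\le\max\{s,s_0\}\Big\}.
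\]
This function is nonincreasing, with values in $(0,1]$.
Choose a smooth $\omega\ge0$ with compact support in $(0,\infty)$, $\int\omega=1$ and $\int|\omega'|\le1$.
Then $\psi(s)=\int\omega(\sigma)m(s+\sigma)\,\td\sigma$ is smooth, $0<\psi\le m$ and $|\psi'|\le1$.
Define
\[
f(E)=\int_0^{f_0(E)}\frac{\td s}{\psi(s)}.
\]
Then $f\ge f_0$, and $f$ has the same critical points as $f_0$, with positively proportional Hessians.
Where $f_0\ge s_0$, with $\psi$ evaluated at $f_0$,
\[
|g|=\frac{|g_0|}{\psi}\ge1,
\qquad
\triangle f=\frac{\psi\,\triangle f_0-\psi'|g_0|^2}{\psi^2}\le2|g|^2 .
\]
This proves the conditions on $f$.

Take $\chi$ with compact support and equal to $\log(EQ^{-1})$ near each critical point $Q$.
Then $\chi(\exp(su)Q)=su$ for small $s$, which gives (A2), and $J$ and $\triangle\chi$ are bounded.

Finally, consider any admissible pair.
The left side of \eqref{eq:mismatch} is bounded on $\G$, and at $E=\exp(v)Q$ it is $O(|v|)$ by (A2).
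By nondegeneracy, $|g(\exp(v)Q)|$ is at least a positive multiple of $|v|$ for small $v$.
Outside these neighbourhoods of the critical points, $|g|$ is bounded away from zero by (A1).
This proves \eqref{eq:mismatch}.
\end{proof}

\section{Problem Formulation}
\label{sec:problem}

Let $P\in\G$ be the configuration and let $x$ lie in a finite dimensional Euclidean space $\mathbb X$.
The system is
\begin{subequations}\label{eq:system}
\begin{align}
\dot P&=P(Cx+U_1+d_1),\\
\dot x&=Fx+U_2+d_2,
\end{align}
\end{subequations}
with output $y=P$ and constant linear maps $C:\mathbb X\to\g$ and $F:\mathbb X\to\mathbb X$.
The input $U=(U_1,U_2)$ is known and the disturbance $d=(d_1,d_2)$ is unknown.
Both are measurable and bounded on bounded time intervals.
We assume that $(C,F)$ is detectable.

The second order kinematics of \cite{Ng20} are the case
\begin{equation}\label{eq:second}
x=V\in\g,\qquad F=0,\qquad C=\id .
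\end{equation}
A constant accelerometer bias $b$ is modelled by $x=(V,b)$, $Fx=(-b,0)$ and $Cx=V$.
Longer chains of integrators and sinusoidal biases of known frequency are modelled in the same way.
In all these cases $(C,F)$ is observable.

Fix any $K:\g\to\mathbb X$ for which $A=F-KC$ is Hurwitz, together with constants $M,\lambda>0$ such that
\begin{equation}\label{eq:decay}
|e^{At}|\le Me^{-\lambda t},\qquad t\ge0 .
\end{equation}
If $\dot P$ were available, one could run the linear filter
\begin{equation}\label{eq:linear}
\dot x_\ell=Fx_\ell+U_2+K\big(P^{-1}\dot P-U_1-Cx_\ell\big).
\end{equation}
Its error $\tx_\ell=x_\ell-x$ and its innovation $w_\ell$ (with reversed sign) satisfy
\begin{equation}\label{eq:linear_error}
\dot{\tx}_\ell=A\tx_\ell+Kd_1-d_2,\qquad w_\ell=C\tx_\ell-d_1 .
\end{equation}
These equations do not involve the group structure.
We use them as the benchmark.

\begin{definition}
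Let $1\le p\le\infty$ and $\eps\ge0$.
An observer with estimate $\hat x$ and error $\tx=\hat x-x$ achieves \emph{$(p,\eps)$-recovery} if the following holds for all $U$, all $d$ and all initial states of the system and the observer.
The solution exists for all $t\ge0$ and, when \eqref{eq:linear} is started at $x_\ell(0)=\hat x(0)$,
\begin{equation}\label{eq:recovery}
\|\tx-\tx_\ell\|_{p,T}\le\eps\,\|w_\ell\|_{p,T}\qquad\text{for all }T>0 .
\end{equation}
\end{definition}

\section{Observer Design}
\label{sec:observer}

\subsection{Proposed Observer}

Choose an admissible pair $(f,\chi)$ and a parameter $\delta>0$.
The observer state is $(\hat P,z,r)\in\G\times\mathbb X\times(0,2\delta)$.
With the measured configuration error $E=y^{-1}\hat P$, define
\begin{subequations}\label{eq:observer}
\begin{align}
\hat x&=z-K\chi(E),\\
\dot{\hat P}&=y\Big(C\hat x+U_1-\frac{g(E)}{r}\Big)y^{-1}\hat P,\\
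\dot z&=F\hat x+U_2-\frac1r KJ(E)g(E),\\
\dot r&=\delta-r-|g(E)|^2 .\label{eq:gain}
\end{align}
\end{subequations}
The gain $1/r$ rises whenever $E$ stays away from the critical points of $f$.
We omit the argument $E$ of $f$, $g$, $\chi$ and $J$ when no confusion can arise.

\subsection{Error System}

\begin{lemma}
With $w=C\tx-d_1$, the errors satisfy
\begin{subequations}\label{eq:error}
\begin{align}
\dot E&=(w-g/r)E,\label{eq:errorE}\\
\dot{\tx}&=A\tx+Kd_1-d_2+K(\id-J)w .\label{eq:errorx}
\end{align}
\end{subequations}
In particular, the dynamics of $(E,\tx,r)$ do not depend on $P$, $x$ or $U$.
\end{lemma}

\begin{proof}
Differentiating $E=P^{-1}\hat P$ gives
\[
\dot E=-(Cx+U_1+d_1)E+(C\hat x+U_1-g/r)E,
\]
which is \eqref{eq:errorE}.
Hence $\dot{\hat x}=\dot z-KJ(w-g/r)=F\hat x+U_2-KJw$, in which the terms containing $1/r$ have cancelled.
Subtract $\dot x$ and use $F\tx-Kw=A\tx+Kd_1$ to obtain \eqref{eq:errorx}.
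\end{proof}

Equations \eqref{eq:errorx} and \eqref{eq:linear_error} differ only by the term $K(\id-J)w$.
Together with \eqref{eq:mismatch}, the next lemma shows that its coefficient is small on average along every solution.

\begin{lemma}\label{lem:average}
For every $\delta>0$, every solution of \eqref{eq:system} and \eqref{eq:observer} exists for all $t\ge0$, with $0<r<2\delta$.
For all $0\le s\le t$,
\begin{equation}\label{eq:average}
\int_s^t|g|^2\le\delta(2+t-s),
\qquad
\int_s^t|g|\le\sqrt\delta\,(1+t-s).
\end{equation}
\end{lemma}

\begin{proof}
Let $[0,T)$ be the maximal interval of existence and suppose that $T<\infty$.
By \eqref{eq:gain}, $r\le\max\{r(0),\delta\}<2\delta$.
Since $J$ is bounded, the right side of \eqref{eq:errorx} grows at most linearly in $\tx$.
Thus $\tx$ and $w$ are bounded on $[0,T)$.
Consider
\begin{equation}\label{eq:lyap}
\Lyap=2f(E)+\log\frac{2\delta}{r},
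\end{equation}
whose two terms are nonnegative.
One has
\begin{equation}\label{eq:dlyap}
\dot\Lyap=2\langle g,w\rangle-\frac{|g|^2}{r}-\frac{\delta}{r}+1\le r|w|^2+1 .
\end{equation}
Hence $\Lyap$ is bounded on $[0,T)$.
It follows that $E$ stays in a compact set and that $r$ is bounded away from zero, which contradicts maximality.

Integrating \eqref{eq:gain} gives $\int_s^t|g|^2=r(s)-r(t)+\int_s^t(\delta-r)$, and hence the first bound.
The second follows from the Cauchy--Schwarz inequality and $\tau(2+\tau)\le(1+\tau)^2$.
\end{proof}

\subsection{Recovery and Convergence}

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:system} on a connected matrix Lie group, with $y=P$, a gain $K$ satisfying \eqref{eq:decay}, and an admissible pair $(f,\chi)$.
Let $1<p\le\infty$ and $0<\eps<\lambda$.
There is $\delta_0>0$, depending only on $p,\eps,c_0,M,\lambda,|K|$ and $|C|$, such that for $0<\delta\le\delta_0$ the observer \eqref{eq:observer} has the following properties.
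\begin{itemize}
\item[(i)] It achieves $(p,\eps)$-recovery.
\item[(ii)] If $d=0$, then for every input and every initial condition
\begin{equation}\label{eq:uges}
|\tx(t)|\le Me^{\eps}e^{-(\lambda-\eps)t}|\tx(0)|,
\end{equation}
and $(E,r)$ converges to $(Q,\delta)$ for some critical point $Q$ of $f$.
\item[(iii)] If $d=0$, then the equilibrium $(E,\tx,r)=(I,0,\delta)$ is locally exponentially stable, and the complement of its basin of attraction is a closed set of measure zero.
If $I$ is the only critical point of $f$, which can be arranged whenever $\G$ is contractible, then it is globally asymptotically stable.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\mu=|\id-J|$ and let $q\in[1,\infty)$ be the exponent conjugate to $p$.
By \eqref{eq:mismatch}, $\mu^q\le c_0^q|g|$.
By \eqref{eq:average}, the integral of $|g|$ over an interval of length at most one is at most $2\sqrt\delta$.
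Cutting $[0,t]$ into such intervals, starting from $t$, gives
\[
\int_0^te^{-\lambda(t-s)}\mu(s)^q\,\td s\le\sigma:=\frac{2c_0^q\sqrt\delta}{1-e^{-\lambda}} .
\]
Subtracting \eqref{eq:linear_error} from \eqref{eq:errorx} yields
\[
\tx(t)-\tx_\ell(t)=\int_0^te^{A(t-s)}K(\id-J)w\,\td s .
\]
For $p<\infty$, H\"older's inequality with the weight $e^{-\lambda(t-s)}$ gives
\[
|\tx(t)-\tx_\ell(t)|^p\le\big(M|K|\sigma^{1/q}\big)^p\int_0^te^{-\lambda(t-s)}|w(s)|^p\,\td s .
\]
Integrating over $[0,T]$, we obtain
\[
\|\tx-\tx_\ell\|_{p,T}\le\eta\|w\|_{p,T},\qquad\eta=M|K|\sigma^{1/q}\lambda^{-1/p}.
\]
For $p=\infty$ the same bound follows directly, with $q=1$.
Now $w=w_\ell+C(\tx-\tx_\ell)$, and all these norms are finite.
Thus \eqref{eq:recovery} holds as soon as $\eta\le\eps/(1+\eps|C|)$, which is true for small $\delta$.

(ii) With $d=0$, variation of constants in \eqref{eq:errorx} gives
\[
e^{\lambda t}|\tx(t)|\le M|\tx(0)|+c_0M|K||C|\int_0^t|g|\,e^{\lambda s}|\tx(s)|\,\td s .
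\]
Require also that $c_0M|K||C|\sqrt{\delta_0}\le\eps$.
Gronwall's inequality and \eqref{eq:average} then give \eqref{eq:uges}.
In particular, $w$ is bounded and square integrable.
Since $r<2\delta$,
\[
\dot f=\langle g,w\rangle-\frac{|g|^2}{r}\le\delta|w|^2-\frac{|g|^2}{4\delta}.
\]
Therefore $E$ stays in a compact set and $|g|^2$ is integrable on $[0,\infty)$.
It follows that
\[
r(t)-\delta=e^{-t}(r(0)-\delta)-\int_0^te^{-(t-s)}|g|^2\,\td s\longrightarrow0 .
\]
Thus $1/r$ and $\dot E$ are bounded, and $|g|^2$ is uniformly continuous in time.
Barbalat's lemma gives $g\to0$.
The limit set of $E$ is a connected subset of the finite critical set, so it is a single point.

(iii) In the coordinates $E=\exp(v)Q$ and $\tilde r=r-\delta$, the linearisation at $(Q,0,\delta)$ is
\[
\dot v=-\delta^{-1}H_Qv+C\tx,\qquad\dot{\tx}=A\tx,\qquad\dot{\tilde r}=-\tilde r,
\]
where $H_Q$ is the Hessian of $f$ at $Q$.
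This system is block triangular and $H_Q$ is symmetric and invertible, so the equilibrium is hyperbolic.
For $Q=I$ the Hessian is positive definite, which gives local exponential stability and an open basin.
For $Q\ne I$ it has a negative eigenvalue.
By the stable manifold theorem, the states attracted to $(Q,0,\delta)$ then form an immersed submanifold of positive codimension, which has measure zero.
By (ii), these finitely many submanifolds make up the complement of the basin.
\end{proof}

The basin of an asymptotically stable equilibrium is contractible \cite{Bhat00}.
The exceptional set in (iii) therefore cannot be empty when $\G$ is not contractible.
It concerns only the configuration estimate, since \eqref{eq:recovery} and \eqref{eq:uges} hold on it as well.

\begin{remark}
For the kinematics \eqref{eq:second} with origin $(I,0)$, the lifted state of \cite{Ng20} is $X=(P,-\Ad_PV)\in\G\ltimes\g$.
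Our observer evolves on $(\G\ltimes\g)\times(0,2\delta)$ through $\hat X=(\hat P,-\Ad_{\hat P}z)$, and
\[
\hat XX^{-1}=\big(PEP^{-1},\,-\Ad_{PE}(\tx+K\chi(E))\big).
\]
Under the boundedness assumption of \cite{Ng20}, this group error is therefore also locally exponentially stable and almost globally convergent.
Without that assumption, our conclusions concern the body frame errors $E$ and $\tx$.
\end{remark}

\begin{remark}
The velocity estimate need not contain a direct feedthrough from $y$.
Take $x=(x_0,V)\in\g\times\g$, where $x_0$ is a fictitious state whose true value is zero.
Set $Fx=(-k_1x_0,k_2x_0)$, $Cx=V$ and $Ku=(u,0)$, with $k_1,k_2>0$.
Then \eqref{eq:linear} is the usual full order observer with characteristic polynomial $s^2+k_1s+k_2$, and $\hat V$ is a component of $z$.
\end{remark}

\section{Optimality and Robustness}
\label{sec:optimal}

\subsection{Least $L^2$ Gain}

A \emph{causal estimator} is any nonanticipating map from $(y,U)$ to a measurable signal $\hat x$.
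It may be nonlinear, discontinuous or infinite dimensional, and it may differentiate $y$.
It \emph{has gain $\gamma$} if $\|\hat x-x\|_{2,T}\le\gamma\|d\|_{2,T}$ for all $T$ and all solutions of \eqref{eq:system} with $x(0)=0$.
Let $\gamma_*$ be the infimum of all $\gamma>0$ for which
\begin{equation}\label{eq:riccati}
\mathcal R(W):=WF+F^\top W+W^2-C^\top C\preceq-\gamma^{-2}\id
\end{equation}
has a symmetric solution $W\succ0$.
This is the Riccati condition of linear $H_\infty$ filtering \cite{Nagpal91}, written as an inequality in information form.
The linear part of the following argument is classical.

\begin{proposition}\label{prop:hinf}
Consider \eqref{eq:system} with $y=P$ and $(C,F)$ detectable.
Then $\gamma_*$ is finite, and no causal estimator has a gain smaller than $\gamma_*$.
For every $\gamma>\gamma_*$ there are $K$, $\delta$ and $c$ such that the observer \eqref{eq:observer} satisfies
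\[
\|\tx\|_{2,T}\le c|\tx(0)|+\gamma\|d\|_{2,T}
\]
for all $T$, $U$, $d$ and all initial conditions.
\end{proposition}

\begin{proof}
Choose $K_1$ with $A_1=F-K_1C$ Hurwitz, and let $S\succ0$ solve $SA_1+A_1^\top S=-\id$.
Completing a square gives
\[
x^\top\mathcal R(\theta S)x\le-\theta|x|^2+\theta^2\big(|K_1^\top Sx|^2+|Sx|^2\big).
\]
Hence $W_1=\theta S$ satisfies $\mathcal R(W_1)\prec0$ for small $\theta>0$, and $\gamma_*<\infty$.

Suppose that an estimator has gain $\gamma>0$, and take $U=0$, $P(0)=I$ and $x(0)=0$.
The case $d=0$ shows that its response to $y\equiv I$ vanishes almost everywhere.
For any $d_2$, the choice $d_1=-Cx$ also produces $y\equiv I$.
Therefore
\[
\int_0^T\big(|Cx|^2+|d_2|^2-\gamma^{-2}|x|^2\big)\,\td t\ge0
\]
for all $T$ and all solutions of $\dot x=Fx+d_2$ with $x(0)=0$.
Lemma~\ref{lem:willems} provides $W_0\succeq0$ with
\[
2x^\top W_0(Fx+d_2)\le|Cx|^2+|d_2|^2-\gamma^{-2}|x|^2\qquad\text{for all }x,d_2 .
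\]
Setting $d_2=W_0x$ gives $\mathcal R(W_0)\preceq-\gamma^{-2}\id$.
The function $W\mapsto x^\top\mathcal R(W)x$ is convex.
So for $0<s<1$, the matrix $(1-s)W_0+sW_1\succ0$ solves \eqref{eq:riccati} at the level $\gamma/\sqrt{1-s}$.
Letting $s\to0$ gives $\gamma\ge\gamma_*$.

Conversely, let $W\succ0$ solve \eqref{eq:riccati} at a level $\gamma'<\gamma$, and set $K=W^{-1}C^\top$.
Along \eqref{eq:linear_error},
\[
\frac{\td}{\td t}\tx_\ell^\top W\tx_\ell\le|d|^2-(\gamma')^{-2}|\tx_\ell|^2-|C\tx_\ell-d_1|^2-|W\tx_\ell+d_2|^2 .
\]
Thus $A$ is Hurwitz, and both $\|\tx_\ell\|_{2,T}/\gamma'$ and $\|w_\ell\|_{2,T}$ are at most $|W|^{1/2}|\tx(0)|+\|d\|_{2,T}$.
Apply Theorem~\ref{th:main}(i) with $p=2$ and $\eps<\min\{\lambda,\gamma-\gamma'\}$.
\end{proof}

For the kinematics \eqref{eq:second}, inequality \eqref{eq:riccati} reads $W^2\preceq(1-\gamma^{-2})\id$, so $\gamma_*=1$ on every nontrivial group.
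By comparison, the velocity estimate of \cite{Ng20} has derivative $U_2$ plus a smooth function of $P$ and $\hat P$.
On a compact group that function is bounded.
A large constant $d_2$ then makes the velocity error grow linearly in time, so that observer has no finite gain.

\subsection{Least Mean Square Error}

Now let $U$ be deterministic and let the disturbances be white noises:
\begin{equation}\label{eq:sde}
\td P=P(Cx+U_1)\,\td t+P\circ\td B_1,\qquad\td x=(Fx+U_2)\,\td t+\td B_2 .
\end{equation}
Here $B_1$ and $B_2$ are independent standard Brownian motions in $\g$ and $\mathbb X$, and $\circ$ denotes the Stratonovich integral.
Let $\Sigma$ be the stabilising solution of
\[
F\Sigma+\Sigma F^\top+\id-\Sigma C^\top C\Sigma=0,
\]
and set $K=\Sigma C^\top$.
The observer \eqref{eq:observer} is unchanged.
It remains an ordinary differential equation, driven by the continuous path $y=P$.

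\begin{proposition}\label{prop:kalman}
In \eqref{eq:sde}, let $P(0)$ and the initial observer state be deterministic.
Let $x(0)$ be Gaussian with mean $\hat x(0)$ and covariance $\Sigma$, independent of $B_1$ and $B_2$.
Every estimate of $x(t)$ based on $y|_{[0,t]}$ has mean square error at least $\tr\Sigma$.
There is $c>0$ such that, for all sufficiently small $\delta$, the observer is almost surely defined for all time and
\[
\sup_{t\ge0}\Ex|\tx(t)|^2\le\tr\Sigma+c\,\delta .
\]
\end{proposition}

\begin{proof}
Put $Y(t)=\int_0^tCx\,\td s+B_1(t)$.
The configuration solves a linear stochastic equation driven by $Y$, so it is adapted to the filtration of $Y$.
Started at $x_\ell(0)=\hat x(0)$ and driven by $\td Y$, the filter \eqref{eq:linear} is the Kalman--Bucy filter.
Thus $x_\ell(t)$ is the conditional mean of $x(t)$ given $Y|_{[0,t]}$, with error covariance $\Sigma$.
By orthogonality, every estimate $\hat x(t)$ based on $y|_{[0,t]}$ satisfies
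\begin{equation}\label{eq:orth}
\Ex|\hat x(t)-x(t)|^2=\tr\Sigma+\Ex|\hat x(t)-x_\ell(t)|^2 .
\end{equation}
This gives the lower bound.

Below, $c$ denotes constants independent of $\delta$ and $t$.
For the observer, $\td E=(C\tx-g/r)E\,\td t-(\circ\,\td B_1)E$, and It\^o's formula gives
\[
\td\tx=\big(F\tx-KJC\tx-\tfrac12K\triangle\chi\big)\td t+KJ\,\td B_1-\td B_2 .
\]
If $4\delta c_f\le1$, then by (A3) the drift of the function \eqref{eq:lyap} is
\[
2\langle g,C\tx\rangle-\frac{|g|^2+\delta}{r}+1+\triangle f\le4\delta|C\tx|^2+1+c_f .
\]
Hence $Z=1+\Lyap+|\tx|^2$ has drift at most $cZ$.
If $\tau_j$ is the first time at which $Z\ge j$, then $\Ex Z(t\wedge\tau_j)\le e^{ct}\,\Ex Z(0)$, so $\tau_j\to\infty$ almost surely.
Since also $r\le\max\{r(0),\delta\}$, the solution exists for all time.
By Fatou's lemma, $\Ex|\tx|^2$ is bounded on bounded intervals.

The difference $D=\hat x-x_\ell$ satisfies $D(0)=0$ and
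\[
\td D=\big(AD+K(\id-J)C\tx-\tfrac12K\triangle\chi\big)\td t-K(\id-J)\,\td B_1 .
\]
The bounds \eqref{eq:average} use only \eqref{eq:gain}, so they hold along almost every path.
In particular,
\[
\int_0^te^{-\lambda(t-s)}|g|^2\,\td s\le\frac{3\delta}{1-e^{-\lambda}}.
\]
Apply variation of constants to $D$ and use \eqref{eq:mismatch}.
By the Cauchy--Schwarz inequality, the squared norm of the ordinary integral is at most $c\,\delta\int_0^te^{-\lambda(t-s)}(1+|\tx|^2)\,\td s$.
By the It\^o isometry, the stochastic integral has mean square at most $c\,\delta$.
Together with \eqref{eq:orth}, this gives
\[
\sup_{t\le T}\Ex|D(t)|^2\le c\,\delta\Big(1+\tr\Sigma+\sup_{t\le T}\Ex|D(t)|^2\Big).
\]
For $c\,\delta\le1/2$ the last term can be absorbed into the left side, and \eqref{eq:orth} completes the proof.
\end{proof}

\subsection{Errors in the Configuration Measurement}

An increasing gain can be sensitive to measurement noise.
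The next result shows that sufficiently small noise, however fast it varies, does not destroy global stability.
Call an admissible pair \emph{uniform} if $g$, $\partial_ug$ and $\partial_uJ$ are bounded on $\G$ for each $u\in\g$.
Every admissible pair on a compact group is uniform, and so is the pair on $\SE(2)$ given in Section~\ref{sec:examples}.

\begin{proposition}\label{prop:noise}
Let $(f,\chi)$ be uniform, let $A$ be Hurwitz, and let $\delta$ be sufficiently small.
There are $\nu_0,\lambda_1,c_1>0$ with the following property.
Suppose that \eqref{eq:observer} is driven by $y=P\exp(n)$, where $P$ solves \eqref{eq:system}, the signal $n$ is measurable, and $|n|\le\nu$ for some $\nu\in(0,\nu_0]$.
Then every solution exists for all time and
\[
|\tx(t)|\le c_1e^{-\lambda_1t}\big(|\tx(0)|+\nu\Lyap(0)\big)+c_1\|\bar d\|_{\infty,t},
\qquad
\bar d=|d|+\nu+\nu|P^{-1}\dot P|,
\]
where $\Lyap$ is \eqref{eq:lyap} evaluated at the true error $P^{-1}\hat P$.
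\end{proposition}

\begin{proof}
Here $c,c_2,c_3,c_4$ are positive constants independent of $\delta,\nu\in(0,1/2]$, and $c$ may change from line to line.
Write $E=P^{-1}\hat P$, $\Omega=P^{-1}\dot P$ and $R=\Ad_{\exp n}$.
The observer uses the values $g',J',\chi'$ of $g,J,\chi$ at $\exp(-n)E$.
These differ from the values at $E$ by at most $c\nu$, and $|R-\id|\le c\nu$.
On the interval of existence, \eqref{eq:average} holds for $g'$.

Put $\bar x=z-K\chi(E)-x$, so that $|\bar x-\tx|\le c\nu$.
Direct differentiation gives
\[
\dot E=(\bar w-Rg'/r)E,
\qquad
\dot{\bar x}=F\tx-KJ\bar w-d_2+K(JR-J')g'/r,
\]
where $\bar w=R(\Omega+C\tx-d_1)-\Omega$ satisfies $|\bar w-C\bar x|\le c(\nu|\bar x|+\bar d)$.
Let $S\succ0$ solve $SA+A^\top S=-\id$, and set $\rho=(\bar x^\top S\bar x)^{1/2}$ and $\lambda_*=1/(2|S|)$.
Using \eqref{eq:mismatch} and the boundedness of $g$, we obtain, almost everywhere,
\begin{align}
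\dot\rho&\le(-\lambda_*+c|g'|+c\nu)\rho+c\bar d+c_2\nu/r,\label{eq:rho}\\
\dot f&\le c(\rho+\bar d)+(c\nu-|g'|^2)/r .\notag
\end{align}
Since $r<1$, the function $\Theta=\Lyap+rf$ therefore satisfies
\[
\dot\Theta\le c(\rho+\bar d)+1+\frac{c\nu-\delta}{r}+(\delta-|g'|^2)f .
\]
By (A1), $(\delta-|g'|^2)f\le c-c_3f$ when $\delta$ and $\nu$ are small.
Also $\Theta\le3f+2\delta/r$.
Hence, when $\nu/\delta$ is small,
\begin{equation}\label{eq:theta}
\dot\Theta\le c(\rho+\bar d+1)-c_4\Theta-\frac{\delta}{4r}.
\end{equation}

Set $Z=\rho+\theta\Theta$ with $\theta=4c_2\nu/\delta$, so that the terms in $1/r$ from \eqref{eq:rho} and \eqref{eq:theta} cancel.
Note that $\theta\le4c_2\bar d/\delta$.
With $3\lambda_1=\min\{\lambda_*,c_4\}$ and $\nu/\delta$ small, we obtain
\[
\dot Z\le(-2\lambda_1+c|g'|)Z+c\,\bar d/\delta .
\]
Fix $\delta$ so small that $c\sqrt\delta\le\lambda_1$, and then fix $\nu_0$ to meet the conditions above.
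By \eqref{eq:average},
\[
Z(t)\le e^{\lambda_1}\Big(e^{-\lambda_1t}Z(0)+\frac{c}{\delta\lambda_1}\|\bar d\|_{\infty,t}\Big).
\]
This bounds $\bar x$ and $\Lyap$ on bounded intervals, so the solution exists for all time.
The estimate follows from $\Theta(0)\le\frac32\Lyap(0)$ and $|\bar x-\tx|\le c\nu$.
\end{proof}

On a nonabelian group, a term of order $\nu|P^{-1}\dot P|$ cannot be avoided.
Indeed, take \eqref{eq:second} with $U=d=0$ and constant $n$.
Then $y$ is also the exact configuration of a motion with velocity $\Ad_{\exp(-n)}V$.

\section{Limits of Recovery}
\label{sec:limits}

On a vector group one may take $\chi=\exp^{-1}$ and $f=\frac12|\chi|^2$.
Then $J\equiv\id$, and \eqref{eq:errorx} gives exact recovery for every $p$, even with $r$ held constant.
We show that on every other connected group the restrictions $p>1$ and $\eps>0$ are necessary, and that $r$ cannot be held constant.

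\begin{lemma}\label{lem:loop}
If $\G$ is not a vector group, there is a smooth $1$-periodic curve $\Gamma$ in $\G$ with $\Gamma(0)=I$ such that $u=\dot\Gamma\Gamma^{-1}$ has nonzero mean $a=\int_0^1u\,\td t$.
\end{lemma}

\begin{proof}
Suppose there is no such curve.
Every piecewise smooth loop at $I$ can be reparametrised as a smooth periodic curve, so the $\g$-valued form $\td E\,E^{-1}$ integrates to zero over all such loops.
It thus has a primitive $\sigma:\G\to\g$ with $\sigma(I)=0$.
The form is right invariant, so $\sigma(EB)-\sigma(E)$ does not depend on $E$ and equals $\sigma(B)$.
Hence $\sigma$ is a homomorphism into $(\g,+)$ with invertible differential, and so is a covering map.
Since $\G$ is connected and $\g$ is simply connected, $\sigma$ is an isomorphism, a contradiction.
\end{proof}

Fix such a curve, and put $\bar u=\max|u|$ and $\eps_\G=|a|/(|a|+\bar u)\in(0,1)$.

\begin{theorem}\label{th:limits}
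Suppose that $\G$ is not a vector group.
Consider the kinematics \eqref{eq:second} and the linear filter with $K=k\,\id$, for any $k>0$.
Let $0\le\eps<\eps_\G$.
\begin{itemize}
\item[(i)] No observer $\dot\zeta=\Phi(\zeta,y,U)$, $\hat x=\Psi(\zeta,y)$ on a finite dimensional manifold, with $\Phi$ locally Lipschitz and $\Psi$ continuous, achieves $(1,\eps)$-recovery.
In particular, none achieves $(p,0)$-recovery for any $p$.
\item[(ii)] No observer on $\G\times\g$ of the form
\[
\dot{\hat P}=y\big(z+U_1+\alpha(E)\big)y^{-1}\hat P,\qquad\dot z=U_2+\beta(E),\qquad\hat x=z+\kappa(E),
\]
with smooth $\alpha,\beta,\kappa:\G\to\g$, achieves $(p,\eps)$-recovery for any $1\le p\le\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that such an observer achieves $(1,\eps)$-recovery.
Fix $\zeta(0)$ and take $P(0)=I$, $V(0)=\Psi(\zeta(0),I)$, $U=(-V(0),0)$ and $d_2=0$.
Then $V$ is constant, $\tx(0)=0$ and $\dot P=Pd_1$.
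If $d_1=0$, then $w_\ell=0$, and \eqref{eq:recovery} forces $\tx\equiv0$.

Now let $d_1(t)=-u(t/\tau)/\tau$ on $[0,\tau]$, and let $d_1=0$ afterwards.
Then $P(t)=\Gamma(t/\tau)^{-1}$ on $[0,\tau]$, and $P=I$ afterwards.
Since $P$ stays in a compact set independent of $\tau$, the state $\zeta$ moves by $O(\tau)$ during $[0,\tau]$.
Fix $T$ and let $\tau\to0$.
By continuous dependence on initial conditions, $\tx$ tends to zero uniformly on $[\tau,T]$, and it stays bounded on $[0,\tau]$.

On the other hand, $\dot{\tx}_\ell=-k\tx_\ell+kd_1$.
Thus $|\tx_\ell|\le k\bar u$, and $\tx_\ell(t)\to-ke^{-kt}a$ for each $t>0$.
Consequently,
\[
\|\tx-\tx_\ell\|_{1,T}\to|a|(1-e^{-kT}),
\qquad
\limsup_{\tau\to0}\|w_\ell\|_{1,T}\le|a|+\bar u .
\]
Letting $T\to\infty$ in \eqref{eq:recovery} gives $\eps\ge\eps_\G$, a contradiction.
The last claim holds because $(p,0)$-recovery means $\tx=\tx_\ell$, whatever the value of $p$.

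(ii) Take $d_1=0$ and put $\tilde z=z-V$.
Then $\dot E=(\tilde z+\alpha(E))E$ and $\dot{\tilde z}=\beta(E)-d_2$.
These equations have the $\tau$-periodic solution
\[
E(t)=\Gamma(t/\tau),\qquad\tilde z(t)=u(t/\tau)/\tau-\alpha(E(t)),
\]
for the disturbance $d_2=\beta(E)-\dot{\tilde z}$.
Write $O(1)$ for quantities bounded independently of $\tau$.
The error $\tx=\tilde z+\kappa(E)$ has mean $a/\tau+O(1)$ and norm at most $\bar u/\tau+O(1)$.
The mean of $d_2$ equals that of $\beta(E)$, and is $O(1)$.
The solution of $\dot{\tx}_\ell=-k\tx_\ell-d_2$ is bounded in time, so its long run mean is also $O(1)$.
Therefore $D=\tx-\tx_\ell$ has long run mean $a/\tau+O(1)$.

Since $w_\ell=\tx-D$, recovery would give $(1-\eps)\|D\|_{p,T}\le\eps\|\tx\|_{p,T}$.
Divide by $T^{1/p}$, use $|T^{-1}\int_0^TD|\le T^{-1/p}\|D\|_{p,T}$, and let $T\to\infty$.
This gives
\[
(1-\eps)|a|/\tau\le\eps\,\bar u/\tau+O(1).
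\]
Letting $\tau\to0$ again yields $\eps\ge\eps_\G$.
\end{proof}

\section{Examples}
\label{sec:examples}

The cutoff functions in Lemma~\ref{lem:pair} can be avoided on familiar groups.

\subsection{Attitude}

On $\SO(N)$ use the trace inner product, and let $\mathbb P$ denote the projection onto skew symmetric matrices.
Let $\Lambda$ be diagonal with distinct positive entries, and let $\diag E$ be the diagonal part of $E$.
We combine the standard weighted trace cost with a quadratic map:
\[
f(E)=\tr\big(\Lambda(I-E)\big),\qquad\chi(E)=\mathbb P(E\diag E).
\]
Here $g(E)=\mathbb P(E\Lambda)$.
At a critical point $E\Lambda$ is symmetric, so $(E\Lambda)^2=\Lambda^2$.
Then $E\Lambda$ commutes with $\Lambda^2$ and is diagonal.
The critical points are thus the diagonal matrices $Q\in\SO(N)$, and
\[
\partial_u\partial_uf(Q)=\sum_{i<j}u_{ij}^2\,(Q_{ii}\Lambda_{ii}+Q_{jj}\Lambda_{jj}).
\]
This form is nondegenerate.
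It is positive definite only for $Q=I$, since every other $Q$ has at least two entries equal to $-1$.
Moreover, $\chi(EQ)=\chi(E)$ and $\chi(\exp(su))=su+O(s^3)$, which gives (A2).
By compactness the pair is admissible and uniform.

\subsection{Hovercraft}

The hovercraft of \cite{Ng20} evolves on $\SE(2)$.
Let $E$ have angle $\vartheta$ and translation $\xi\in\R^2$.
Write $u=(\omega,v)\in\g$, with $|u|^2=\omega^2+|v|^2$.
Then $\dot E=uE$ means $\dot\vartheta=\omega$ and $\dot\xi=\omega\xi^\perp+v$, where $\perp$ denotes rotation by $\pi/2$.
With $h=(1+|\xi|^2)^{-1/2}$ and $\bar\xi=h\xi$, take
\[
f=h^{-1}-\cos\vartheta,\qquad\chi=\big(\tfrac12\sin2\vartheta,\ \bar\xi\big).
\]
One computes
\[
\partial_uh=-h^2\langle\bar\xi,v\rangle,
\qquad
\partial_u\bar\xi=\omega\bar\xi^\perp+h\big(v-\langle\bar\xi,v\rangle\bar\xi\big).
\]
The terms required in \eqref{eq:observer} are therefore
\[
g=(\sin\vartheta,\ \bar\xi),
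\qquad
Jg=\big(\sin\vartheta\cos2\vartheta,\ \sin\vartheta\,\bar\xi^\perp+h^3\bar\xi\big).
\]
The critical points are the minimum $(\vartheta,\xi)=(0,0)$ and the saddle $(\pi,0)$.
Both are nondegenerate and $|g|\ge|\bar\xi|$, so (A1) holds.
At both points $\chi(\exp(su_i)Q)=su_i+O(s^3)$ for each standard basis vector $u_i$, which gives (A2).
The functions $g$ and $\chi$, and all their iterated derivatives $\partial_u$, are polynomials in the bounded quantities $\sin\vartheta$, $\cos\vartheta$, $h$ and $\bar\xi$.
The pair is thus admissible and uniform.
Theorem~\ref{th:main} and the results of Section~\ref{sec:optimal} apply to the hovercraft, with or without acceleration bias, however far and fast it travels.

\section{Conclusions}
\label{sec:conclusion}

With exact configuration measurements, a smooth observer on any connected matrix Lie group can estimate velocity and bias almost as well as any stable linear filter of the form \eqref{eq:linear}.
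The approximation is global, needs no bound on the motion, and extends to the optimal $L^2$ gain and the optimal steady state mean square error.
For second order kinematics on a group that is not a vector group, arbitrarily accurate recovery in $L^p$ by a finite dimensional observer is possible exactly when $p>1$.

Higher accuracy requires a smaller $\delta$.
This raises the bandwidth of the configuration estimate and lowers the noise level covered by Proposition~\ref{prop:noise}.
We have not determined the best form of this trade-off, nor whether every connected matrix Lie group has a uniform pair.
Outputs that do not determine the configuration also remain to be treated.

\section*{APPENDIX}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}\label{lem:geometry}
A connected Lie group is diffeomorphic to $\mathbf H\times\R^j$ for some compact connected subgroup $\mathbf H$ and some $j\ge0$ \cite[Chapter~14]{Hilgert12}.
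Every compact connected manifold without boundary carries a smooth function whose critical points are nondegenerate and which has exactly one local minimum \cite{Morse60}.
\end{lemma}

\begin{lemma}\label{lem:willems}\cite{Willems71}
Let $\dot x=Fx+Bv$ be controllable and let $s(x,v)$ be a quadratic form.
Suppose that $\int_0^Ts(x,v)\,\td t\ge0$ for all $T\ge0$ and all locally bounded inputs $v$ when $x(0)=0$.
Then there is a symmetric $W\succeq0$ such that $2x^\top W(Fx+Bv)\le s(x,v)$ for all $x$ and $v$.
\end{lemma}

\end{document}
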